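# Finding a Minimal Restricted Ordered Graph Pattern Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted ordered graph pattern can be matched against an ordered graph in polynomial time. We ask how hard it is to tell whether given ordered graphs share any such pattern with more than one edge. This problem is NP-complete, even for unlabelled outerplanar maps of maximum degree four. Finding a common pattern whose language is minimal is NP-hard for such maps, and also for just two unlabelled simple graphs, of unbounded degree and genus. Consequently, restricted patterns can be inferred from positive data by a consistent and conservative polynomial time learner if and only if P = NP. Each of the two side conditions in their definition causes hardness on its own. When both are relaxed and the alphabet is infinite, a minimal pattern can be found in polynomial time.

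## 1 Introduction

An ordered graph has a cyclic order on the edges at each vertex. Planar maps and ordered trees are the main examples. An isomorphism of ordered graphs is determined by the image of one edge end, which underlies the coding algorithm of Jiang and Bunke [9].

Following work on ordered term trees [14] and planar map patterns [10], Hino, Suzuki, Uchida and Itokawa [5] introduced ordered graph patterns. Their variables are hyperedges, attached at vertices called ports, which may be replaced by ordered graphs. The *restricted* patterns of [5] satisfy two conditions.

- **(R1)** A vertex serves as a port at most once.
- **(R2)** Every variable has at least two ports.

Hino et al. gave a polynomial time matching algorithm for these patterns. They observed that polynomial time inference from positive data would follow from a polynomial time algorithm for the *minimal language (MINL) problem*. This problem asks for a pattern that matches all given examples and whose language is minimal under inclusion.

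We start from a more modest question: do the examples share any restricted pattern with more than one edge? We obtain the following results.

1. The question is NP-complete, and MINL is NP-hard, for sets of simple outerplanar maps with maximum degree four and one edge label (Theorem 1). The cause is (R2).
2. MINL is NP-hard for two simple ordered graphs with one edge label, with no bound on degree or genus (Theorem 2). The cause is (R1).
3. If (R2) is dropped and (R1) is weakened to a condition that we call coherence, then matching stays polynomial, and MINL is polynomial over an infinite alphabet (Theorem 3).

Thus the route to learning proposed in [5] succeeds exactly when P = NP (Corollary 1), although both membership and language inclusion are tractable. A later paper [6] announces polynomial time inferability for a class of ordered graph pattern languages. Only its abstract was available to us, so we have not compared definitions. Unless P = NP, such a statement cannot hold for the restricted patterns of [5] and consistent, conservative learners.

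The closest hardness results that we know concern *largest* common structures: longest descriptive string patterns [1] and maximum common submaps [13]. They leave open the cost of finding an arbitrary minimal language, which is often low. For a wide family of string pattern classes it is polynomial whenever matching is [3, 12], and it is polynomial for ordered term trees [14]. Largest connected overlaps of two maps can also be found in polynomial time [8]. Our first reduction uses one example per clause and one alignment per literal, a familiar device in relational learning (cf. [4]).

## 2 Preliminaries

Let Λ be a nonempty set of edge labels. An **ordered graph** is a finite connected undirected graph with at least one edge, with edges labelled in Λ, and with a cyclic order on the *darts* (edge ends) at each vertex. Loops and parallel edges are allowed. Isomorphisms act on darts and preserve labels and cyclic orders. A *leaf edge* is an edge with an end of degree one.

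A **pattern** $g$ is obtained from an ordered graph, its *skeleton*, by inserting at most one *slot* after each dart and partitioning the slots into tuples, called *variables*. The length of a variable is its *rank*. Variables carry labels, and equally labelled variables have equal rank. A pattern is *linear* if its variable labels are distinct. We write $E(g)$ for the edge set of the skeleton.

Two edges *touch* if a dart of one follows a dart of the other with no dart or slot in between. A nonempty edge set is *coherent* if it is connected under touching. We require $E(g)$ to be coherent. A similar connectivity assumption is used for submaps in [2].

Let $\mathcal P$ be the set of all patterns. Let $\mathcal P_1$ consist of those with at most one slot at each vertex, and $\mathcal P_2$ of those whose variables all have rank at least two. These are (R1) and (R2). Under (R1), coherence follows from connectedness of the skeleton. Hence $\mathcal{ROGP}=\mathcal P_1\cap\mathcal P_2$ is the class of **restricted** patterns of [5], where we regard an ordering-edge that is not an edge as an edge with a blank label. The *trivial pattern* $t_a$ consists of an edge labelled $a$ with two distinct ends, and a variable of rank two joining them.

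A *substitution* θ assigns to each label of rank $k$ an ordered graph with distinct vertices $b_1,\dots,b_k$ and a first dart at each of them. To form $g\theta$, take a fresh copy of this graph for each variable with that label. Merge $b_i$ into the vertex carrying the $i$th slot, replacing the slot by the darts of $b_i$ listed from the first. The **language** $L(g)$ consists of all ordered graphs isomorphic to some $g\theta$. An isomorphism from $g\theta$ to $G$, restricted to the skeleton, is a *match*. The image of $E(g)$ is an *occurrence*.

A *sample* is a finite set of ordered graphs, and a pattern is *common* if it matches all of them. The **MINL problem** for a class $\mathcal C$ is, given a sample that has a common pattern in $\mathcal C$, to find a common $g\in\mathcal C$ such that no common $h\in\mathcal C$ satisfies $L(h)\subsetneq L(g)$. Such a $g$ is *minimal*. Our hardness proofs decide 3SAT with one call to an arbitrary solver for this problem.

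Let $S$ be a coherent edge set of an ordered graph $G$. At a vertex incident with $S$, a maximal sequence of consecutive darts outside $S$ is a *run*. Detach each run as a vertex of its own and discard the subgraph formed by $S$. The remaining components are the *pieces*. Isomorphisms of pieces must map runs to runs, preserving their first darts.

Let $\mathrm{pat}(G,S)$ be the linear pattern with skeleton $S$, one slot per run and one variable per piece. We identify linear patterns that differ only in variable labels and in the order of slots within variables. Then $S$ is an occurrence of a linear pattern $g$ exactly when $\mathrm{pat}(G,S)=g$. For a general pattern, equally labelled variables must also receive pieces that are isomorphic, respecting the numbering of the runs.

The next lemma is the argument of [5, 9].

**Lemma 1.** *All matches of $g\in\mathcal P$ in $G$ can be listed in polynomial time.*

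*Proof.* By coherence, every dart of $g$ can be reached from a fixed dart by repeatedly moving to the other end of an edge or to an immediately adjacent dart. A match commutes with these moves, so there are at most $2|E(G)|$ candidates. For each one we compute and compare the pieces. An isomorphism of pieces is likewise determined by the image of one run. ∎

**Lemma 2.** *For coherent $R\subseteq E(g)$, the pattern $\mathrm{pat}(g\theta,R)$ does not depend on θ. Writing it as $\mathrm{pat}(g,R)$, we have $L(g)\subseteq L(\mathrm{pat}(g,R))$. Whether an edge of $g$ is a bridge or a leaf edge of $g\theta$ does not depend on θ either.*

*Proof.* Every slot is filled by a nonempty list of darts. So the runs of $R$ correspond to the maximal sequences of slots and darts outside $R$ in $g$. Also, a vertex of $g$ becomes a leaf exactly when it has one dart and no slot. Every substituted graph is connected and meets the rest only at its slots. Therefore $g$ determines which runs share a piece, and which edges of $g$ are bridges. ∎

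**Lemma 3.** *If $S$ is an occurrence of a pattern in $\mathcal P_2$, then every run of $S$ contains a dart of an edge that is not a bridge.*

*Proof.* Since $S$ is connected, no vertex of $S$ lies beyond a bridge outside $S$. A run consisting of bridges would therefore be the only run in its piece. ∎

Let $\hat g$ be obtained from $g$ by substituting, for each label $x$ of rank $k$, a star with a new centre and $k$ edges. These edges carry new labels $(x,1),\dots,(x,k)$, and edge $(x,i)$ fills the $i$th slot.

**Lemma 4.** *If $f$ matches $\hat g$, then $L(g)\subseteq L(f)$ and $|E(f)|\le |E(g)|$. Conversely, $L(g)\subseteq L(f)$ implies that $f$ matches $\hat g$, provided that Λ is infinite or that $f$ and $g$ are restricted.*

*Proof.* An occurrence of $f$ in $\hat g$ avoids the new labels. So it lies in $E(g)$, and each star lies in one piece. Given θ, replace the stars inside the pieces by the graphs that θ prescribes. Pieces stay connected. Isomorphic pieces stay isomorphic, because isomorphisms preserve the stars, their centres and their labels. Hence $g\theta\in L(f)$.

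Now let $L(g)\subseteq L(f)$. If Λ is infinite, choose the new labels in Λ, outside $f$ and $g$. Then $\hat g\in L(g)$ and we are done.

Suppose instead that $f$ and $g$ are restricted. We may assume that $g$ has a variable. Two of its ports are joined by a path in the skeleton. An edge of this path, labelled $a$ say, is not a bridge of $\hat g$, so $t_a$ matches $\hat g$.

Choose distinct integers $n(x,i)>|E(f)|+|E(g)|$. Immediately before and after both darts of each star edge $(x,i)$, insert a pendant path with $n(x,i)$ edges. Label all star edges and path edges with $a$. The resulting graph $G^*$ lies in $L(g)$, so it contains an occurrence $S$ of $f$.

By Lemma 3, if $S$ contained one edge of an inserted path, it would contain the whole path, which is too long. If $S$ contains a star edge, coherence therefore makes it the only edge of $S$. Then $f=t_a$, which matches $\hat g$.

Otherwise $S\subseteq E(g)$, and $\mathrm{pat}(G^*,S)=\mathrm{pat}(\hat g,S)$ by Lemma 2. Within a piece of $G^*$, the inserted paths are the only paths with more than $|E(g)|$ edges that lead from a leaf, through vertices of degree two, to a vertex of larger degree. The star centres are the vertices carrying at least four such paths. The path lengths reveal the labels $(x,i)$. So isomorphisms between pieces of $G^*$ induce isomorphisms between the corresponding pieces of $\hat g$, and $f$ matches $\hat g$. ∎

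In particular, inclusion of restricted pattern languages is decidable in polynomial time over every alphabet.

In the next two sections, φ is a formula in conjunctive normal form with Boolean variables $\xi_1,\dots,\xi_n$ ($n\ge2$) and clauses $C_1,\dots,C_m$ ($m\ge1$). Clause $C_j$ has three distinct literals $\lambda_{j1},\lambda_{j2},\lambda_{j3}$. All constructed edges have the same label $a$.

## 3 Hardness of Finding a Common Pattern of Planar Maps

Let $T$ be an ordered tree with leaves $p_0,\dots,p_n$, in which the neighbour of $p_0$ has degree two and all other inner vertices have degree three. Let $\delta_i$ be its dart at $p_i$. Every automorphism of $T$ fixes $\delta_0$ and is therefore the identity.

Construct $G_0$ by attaching a triangle $p_iq_ir_i$ to each $p_i$, with cyclic order $(\delta_i,\,p_iq_i,\,p_ir_i)$ at $p_i$. This graph has no leaves.

For a literal λ, obtain $A_\lambda$ from $G_0$ as follows.

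1. Delete $q_0$ and $r_0$, and attach a leaf edge to every other $q_i$ and $r_i$.
2. If $\lambda=\xi_i$, insert a leaf edge immediately before $\delta_i$. If $\lambda=\neg\xi_i$, insert one immediately after $\delta_i$.

For $1\le j\le m$, let $G_j$ consist of disjoint copies of $A_{\lambda_{j1}},A_{\lambda_{j2}},A_{\lambda_{j3}}$ and a triangle on their three copies of $p_0$. All these graphs are simple, have maximum degree at most four, and consist of vertex-disjoint triangles and bridges. We choose the unspecified cyclic orders so that they are outerplanar maps.

**Lemma 5.** *If φ is satisfiable, then $G_0,\dots,G_m$ have a common linear restricted pattern $g$ with more than one edge, with all variables of rank two, and with $L(g)\subsetneq L(t_a)$.*

*Proof.* Fix a satisfying assignment. Let $S$ consist of $T$, the edge $p_0q_0$, the edges $p_iq_i$ for true $\xi_i$, and the edges $p_ir_i$ for false $\xi_i$. Then $g=\mathrm{pat}(G_0,S)$ is restricted, with one variable of rank two per triangle.

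In $G_j$, take the same edges in the copy belonging to a true literal. At $p_0$ take the edge following $\delta_0$. The leaf edge of step 2 lies on the unused side of $\delta_i$, so it only lengthens the run at $p_i$. Beyond each $p_i$ there is still one piece with two runs. Thus $g$ matches $G_j$.

Finally, $\mathrm{pat}(g,\{p_0q_0\})=t_a$, so $L(g)\subseteq L(t_a)$. A single triangle lies in $L(t_a)\setminus L(g)$. ∎

**Lemma 6.** *If $G_0,\dots,G_m$ have a common pattern $g\in\mathcal P_2$ with more than one edge, then φ is satisfiable.*

*Proof.* As $G_0$ has no leaves, Lemma 2 shows that no occurrence of $g$ contains a leaf edge. Let $S$ be an occurrence in $G_1$.

Suppose that $S$ contains no edge of a copy of $T$. Then $S$ lies in one triangle and contains both triangle edges at some vertex. That vertex has further edges, all of them bridges. This contradicts Lemma 3.

So $S$ contains an edge of a copy $T'$ of $T$. By Lemma 3 there is no run at an inner vertex of $T'$, and hence $S$ contains all of $T'$. At each $p_i$, the set $S$ has a dart other than $\delta_i$, since otherwise the run at $p_i$ would be alone in its piece. The edge of $\delta_i$ is a bridge, so coherence requires it to touch another edge of $S$ at $p_i$. Thus, in $g$, at least one of the two neighbours of $\delta_i$ in the cyclic order is a dart and not a slot. Make $\xi_i$ true exactly when $\delta_i$ is followed by a dart.

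Consider a match of $g$ in $G_j$. By Lemma 2 it maps $T'$ to a connected set of bridges with no leaf edge. This set lies in the copy of $T$ belonging to some literal λ of $C_j$, and by counting edges it is the whole copy. Since $T$ has no nontrivial automorphism, each $\delta_i$ is mapped to $\delta_i$.

If $\lambda=\xi_i$, the leaf edge before $\delta_i$ is outside the occurrence. So in $g$ the dart $\delta_i$ is preceded by a slot, hence followed by a dart, and $\xi_i$ is true. If $\lambda=\neg\xi_i$, then $\delta_i$ is followed by a slot and $\xi_i$ is false. In both cases $C_j$ is satisfied. ∎

**Theorem 1.** *Let Λ be any alphabet. Let $\mathcal C$ be $\mathcal P_2$, $\mathcal{ROGP}$, or the class of linear restricted patterns with all variables of rank two. Deciding whether a sample has a common pattern in $\mathcal C$ with more than one edge is NP-complete, and the MINL problem for $\mathcal C$ is NP-hard. Both statements hold for samples of simple outerplanar maps with one edge label and maximum degree at most four.*

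*Proof.* A common pattern stays common when its variable labels are made distinct. So we may guess an edge set $S$ in one example $G$ and test $\mathrm{pat}(G,S)$ by Lemma 1. This gives membership in NP, and Lemmas 5 and 6 give hardness.

The only common pattern of $G_0,\dots,G_m$ in $\mathcal C$ with a single edge is $t_a$. By Lemma 5 it is not minimal when φ is satisfiable. With Lemma 6, a minimal pattern has more than one edge exactly when φ is satisfiable. ∎

## 4 Hardness of the MINL Problem for Two Ordered Graphs

Condition (R1) says that the darts of an occurrence form an interval at each vertex. Two darts can therefore force those between them, and this is enough to encode a formula. The difficulty is that a pattern might make inconsistent choices in part of the encoding and be minimal merely because it is stuck. We use two copies of the encoding. A pattern stuck in one copy can always leave it, but can enter the other only through a gate that forces a satisfying assignment.

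A *half* has the vertices shown in Fig. 1, each with an ordered list of neighbours. The list of $o_i$ is cyclic and all other lists are linear. The list of $d_j$ is divided by a *bar*.

| Vertex | List of neighbours |
|---|---|
| $s$ | $\bar r,\ u,\ u',\ v$ |
| $u$ | $s,\ v,\ z,\ v'$ |
| $u'$ | $s,\ v',\ z,\ v$ |
| $v$ | $u,\ s,\ u',\ z$ |
| $v'$ | $u',\ u,\ z$ |
| $z$ | $u,\ v,\ w_1,\ w_2,\ w_3,\ v',\ u'$ |
| $w_1$ | $z,\ w_2,\ o_1,\dots,o_n,\ w_3$ |
| $w_2$ | $z,\ w_3,\ o_1,\dots,o_n,\ w_1$ |
| $w_3$ | $z,\ w_1,$ all $2n$ literals, $w_2$ |
| $o_i$ | $w_1,\ \xi_i,\ w_2,\ \neg\xi_i$ |
| literal $\lambda\in\{\xi_i,\neg\xi_i\}$ | $o_i,$ all $c_j$ and $d_j$ that list λ, $w_3$ |
| $c_j$ | $\lambda_{j1},\ d_j,\ \lambda_{j2}$ |
| $d_j$ | $c_j,$ bar, $\lambda_{j3}$ |

**Fig. 1.** One half, before its exits are inserted. The vertex $\bar r$ belongs to the other half.

The *gate* consists of the edges incident with $s,u,u',v,v'$ or $z$, except $s\bar r$. The edges $zw_i$ are its *spokes*. The edges of Fig. 1 other than gate edges and $s\bar r$ are *formula edges*.

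Add a vertex $r$. Immediately after each dart of each formula edge, and on the same side of any bar, insert the first edge of a new path of length two leading to $r$. These paths are the *exits*.

Let $U$ consist of two such halves, where $\bar r$ in each half is the vertex $r$ of the other. The vertices $r$ and the midpoints of exits have arbitrary linear lists. The *body* of a half consists of its formula edges, its exits, and the edge from its vertex $r$ to the other half. The two gates and the two bodies partition the edges of $U$, and the two bodies have no vertex in common.

A nonempty connected edge set of $U$ is *admissible* if its darts at each vertex are consecutive in the list, and its darts at each $d_j$ lie on one side of the bar.

The sample consists of two graphs. To obtain $G$ from $U$, add a vertex $b$ and join it by an edge, called a *tether*, to every vertex except the $o_i$. Append each tether to its list and close the list cyclically. The order at $b$ is arbitrary. To obtain $G'$ from $G$, insert a leaf edge immediately before and after both darts of every tether, and one at every bar. Both graphs are simple and have $O(n+m)$ edges, and $G$ has no leaves.

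**Lemma 7.** *If $S$ is admissible, then $\mathrm{pat}(G',S)$ is a restricted pattern with one variable, common to $G$ and $G'$. Conversely, let $S$ be an occurrence in $G'$ of a common pattern $h\in\mathcal P_1$. Then either $S$ is admissible and $h=\mathrm{pat}(G',S)$, or $S$ is a single tether and $h=t_a$.*

*Proof.* An admissible set $S$ leaves at most one run at each vertex, in the same position in $G$ and in $G'$. Every edge of $U$ has a tethered end. At a tethered vertex, all darts outside $S$ stay attached to the tether. So in both graphs there is one piece, the one containing $b$, and $\mathrm{pat}(G,S)=\mathrm{pat}(G',S)$.

Each tethered vertex of $S$ has a run. If $S$ has only one tethered vertex, then $S$ is a star whose other vertices are among the $o_i$, and these have runs too. So the variable has rank at least two.

For the converse, $S$ contains no leaf edge, by Lemma 2. If it contains a tether, coherence makes this its only edge. Tethers are not bridges, so then $h=t_a$. Otherwise $S$ lies in $U$, and (R1) says that it is admissible. It has one piece, so $h$ is linear and equals $\mathrm{pat}(G',S)$. ∎

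**Lemma 8.** *If an admissible set $S$ contains edges of both bodies, then φ is satisfiable.*

*Proof.* Take a shortest path in $S$ joining its edges in one body to its edges in the other. This path lies in one gate, and we work in the half of that gate. The path starts at $s$, with $s\bar r\in S$. It ends with a spoke $zw_k$, and $S$ contains a body edge at $w_k$. Let $P$ be the part of the path from $s$ to $z$. We repeatedly use the fact that $S$ contains everything between two of its darts in a linear list.

(1) *Both $su$ and $su'$ lie in $S$.* Since $S$ contains $s\bar r$ and another edge at $s$, it contains $su$. If $P$ starts with $su'$ or $sv$, then $su'\in S$. Otherwise $P$ starts with $su$ and then leaves $u$, so $uv\in S$.

In this last case $S$ has a second edge at $v$. This is clear if $P$ continues through $v$. If $P$ leaves $u$ towards $z$ or $v'$, then $uz\in S$, and $vz$ lies between $uz$ and the spoke at $z$. The list of $v$ now gives $vs\in S$, and the list of $s$ gives $su'\in S$.

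(2) *One of $uz,u'z$ lies in $S$.* This is clear if $P$ reaches $z$ from $u$ or $u'$. If it reaches $z$ from $v$, the list of $v$ gives $vu'\in S$, and with (1) the list of $u'$ gives $u'z\in S$. If it reaches $z$ from $v'$, we get $v'u\in S$ and $uz\in S$ in the same way.

(3) *All spokes lie in $S$.* If $uz\in S$, the lists of $u$ and $z$ give $uv,vz\in S$. Hence $vu'\in S$, and hence $u'z\in S$. Likewise $u'z\in S$ gives $u'v',v'z\in S$, then $v'u\in S$, then $uz\in S$. So $S$ contains both ends of the list of $z$.

(4) *All formula edges at $w_1,w_2,w_3$ lie in $S$.* Take indices modulo three. The spoke and the body edge at $w_k$ force $w_kw_{k+1}$. This is the last formula edge in the list of $w_{k+1}$, so together with the spoke it forces all formula edges there. These include $w_{k+1}w_{k+2}$, and the argument repeats around the triangle.

By (4), $S$ contains $o_iw_1$ and $o_iw_2$, and therefore an edge from $o_i$ to a literal. For each $i$ choose one such literal and make it false. At a false literal, $S$ contains the edges to $o_i$ and $w_3$, and hence all formula edges. If all literals of $C_j$ were false, the list of $c_j$ would give $c_jd_j\in S$, while also $d_j\lambda_{j3}\in S$. These edges lie on opposite sides of the bar, a contradiction. ∎

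**Lemma 9.** *If φ is satisfiable, then every inclusion-maximal admissible set contains edges of both bodies.*

*Proof.* Fix a satisfying assignment. For a half $H$, let $W_H$ consist of the following edges of $H$:

- the gate;
- all formula edges at $w_1,w_2,w_3$ and at false literals;
- the edges $c_jd_j$ for which $\lambda_{j1}$ and $\lambda_{j2}$ are both false;
- for each dart of these formula edges, the first edge of the exit that follows it.

Ignoring exits, $W_H$ has three of the four darts at $o_i$, one dart at a true literal, and all darts at a false literal. It has zero, one or three darts at $c_j$. It has at most one at $d_j$, because $C_j$ is satisfied. The added exit edges keep the darts consecutive, so $W_H$ is admissible.

Let $S$ be admissible. If $S$ has no body edge, it lies in one gate and is a proper subset of some $W_H$.

Now suppose that $S$ meets the body of one half $H'$ but not the body of the other half $H$. If $S$ contains a formula edge, add the first edge of the exit following one of its darts. This preserves admissibility. The set now contains an edge at the midpoint of an exit of $H'$ or at the vertex $r$ of $H'$. Add all edges of $U$ at this vertex $r$, and add $W_H$.

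The result is connected. It has all darts at $r$ and at the vertices of the gate of $H$, and it agrees with $W_H$ at the other vertices of $H$. The lists of midpoints have length two and impose no condition. Nothing else has changed. So the result is admissible, and it properly contains $S$. ∎

**Theorem 2.** *Over every alphabet, the MINL problems for $\mathcal P_1$ and $\mathcal{ROGP}$ are NP-hard for samples of two simple ordered graphs with one edge label, one of which is obtained from the other by adding leaves.*

*Proof.* Let $h$ be minimal for $\{G,G'\}$. Compute an occurrence $S$ of $h$ in $G'$ by Lemma 1. If $S$ is a tether, replace it by any single edge of $U$, which is also an occurrence of $t_a$. By Lemma 7, $S$ is admissible and $h=\mathrm{pat}(G',S)$ is restricted.

Suppose that $S\subsetneq S'$ with $S'$ admissible. Then $h'=\mathrm{pat}(G',S')$ is restricted and common, and $L(h')\subseteq L(h)$ by Lemma 2. The inclusion is proper by Lemma 4, since $h'$ has more edges than $h$. This contradicts minimality, so $S$ is maximal. By Lemmas 8 and 9, φ is satisfiable exactly when $S$ meets both bodies. ∎

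## 5 Algorithms for the MINL Problem

Let $x\ne y$ be variable labels of equal rank, and let π be a permutation of their slot positions. To *merge* $y$ into $x$ along π is to relabel every $y$-variable with $x$ and reorder its slots by π. The algorithm in Fig. 2 refines a pattern greedily, as in [12, 14], and then identifies variables, as in Plotkin's generalization of terms [11].

> **Algorithm** MINL-$\mathcal P$($D$: sample)
>
> Fix $G\in D$ and an edge $e$ such that $g:=\mathrm{pat}(G,\{e\})$ is common.
>
> *Phase 1.* While $g$ has an occurrence $S$ in $G$, and some edge $e\notin S$ touching $S$ makes $\mathrm{pat}(G,S\cup\{e\})$ common, replace $g$ by that pattern.
>
> *Phase 2.* For each match of $g$ in $G$, each pair of labels $x\ne y$ and each isomorphism between their pieces, try merging $y$ into $x$ along the induced permutation of runs. If the result is common, replace $g$ by it and restart Phase 2.
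>
> Return $g$.

**Fig. 2.** Algorithm MINL-$\mathcal P$.

**Theorem 3.** *If Λ is infinite, the MINL problem for $\mathcal P$ is solvable in polynomial time.*

*Proof.* The initial edge exists by Lemma 2. Each phase changes $g$ at most $|E(G)|$ times. By Lemma 1 and its proof, each step examines polynomially many candidates in polynomial time.

Let $g_1$ be the pattern after Phase 1 and $g$ the output. Let $h$ be common with $L(h)\subseteq L(g)$. By Lemma 4, $g$ has an occurrence $R\subseteq E(h)$ in $\hat h$, and $\mathrm{pat}(h,R)=g_1$.

Suppose that $R\ne E(h)$. By coherence, some $e\in E(h)\setminus R$ touches $R$. The pattern $\mathrm{pat}(h,R\cup\{e\})$ is common by Lemma 2. A match of $h$ in $G$ then carries $R$ and $e$ to a further step of Phase 1, a contradiction.

So $R=E(h)$, and the pieces of $\hat h$ are its stars. Hence $h$ arises from $g$ by replacing each label $x$ with a label of $h$ and reordering the slots of all $x$-variables by one permutation. Suppose that two labels of $g$ receive the same label. Merging them accordingly gives a pattern whose language contains $L(h)$, and which is therefore common. A match of $h$ in $G$ exhibits this merge to Phase 2, again a contradiction. So the replacement of labels is injective and $L(h)=L(g)$. ∎

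A learner receives the members of a target language one by one and outputs a restricted pattern after each of them. It must converge to a pattern for the target. It is *consistent* if each output matches all examples so far, and *conservative* if it changes its output only when a new example is not matched. As usual, *polynomial time inference from positive data* requires both properties, and update time polynomial in the total size of the examples.

**Corollary 1.** *Over every alphabet, the following are equivalent: P = NP; the MINL problem for $\mathcal{ROGP}$ is solvable in polynomial time; the restricted pattern languages are polynomial time inferable from positive data.*

*For samples with $N$ edges in total, this MINL problem is solvable in time $2^{O(N)}$. Under the exponential time hypothesis it is not solvable in time $2^{o(N)}$, even for two graphs.*

*Proof.* In Fig. 2, replace the initialization and Phase 1 by a search for a common linear restricted pattern with the largest number of edges. Enumerating edge sets of $G$ does this in time $2^{O(N)}$, and polynomial time suffices if P = NP. The proof of Theorem 3 applies to restricted $h$ over every alphabet: Lemma 4 is available, and $R=E(h)$ now follows from the maximality of the edge count. With Theorem 2, this proves the first equivalence and the upper bound.

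Given a polynomial time MINL algorithm, use the standard learner [1, 12], which computes a new minimal pattern whenever its current one fails. Up to renaming, only finitely many patterns match the first example, and a refuted pattern never returns. So the learner converges. Its last language contains the target and, by minimality, equals it.

Conversely, suppose that a consistent and conservative learner outputs $h$ after reading a sample $D$, and that $D\subseteq L(g)\subsetneq L(h)$ for a restricted $g$. If we continue with the members of $L(g)$, the learner keeps $h$ forever and fails. So every successful such learner solves the MINL problem.

Finally, the exponential time hypothesis excludes a $2^{o(n+m)}$ algorithm for 3SAT [7], and the sample in Section 4 has $O(n+m)$ edges. ∎

## 6 Conclusion and Future Work

Restricted ordered graph patterns have polynomial time membership and inclusion tests, and each graph matches only finitely many of them. Nevertheless, it is NP-complete to decide whether a sample shares one with more than one edge, and NP-hard to generalize even two graphs minimally. Over an infinite alphabet, MINL is polynomial for coherent patterns and becomes NP-hard when (R1), (R2) or both are imposed.

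Two cases remain open. Theorem 1 uses many planar maps, while Theorem 2 uses two graphs with no bound on their genus, so we do not know the complexity of MINL for a fixed number of planar maps. We also do not know whether Theorem 3 holds over finite alphabets, where our proof of Lemma 4 fails for variables of rank one.
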